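# The Replacement Bootstrap Without Time Averaging: A Counterexample and a Consistent Construction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The replacement bootstrap resamples symbols of a time series from an estimate of their distribution given the rest of the sample. Sani, Lazaric and Ryabko proved that the universal measure $\mathcal R$ gives a consistent estimate on time average, for a symbol at a fixed distance from an end of the sample. They conjectured that both restrictions can be dropped. We disprove the conjecture. If the distance grows, however slowly, then for a generic stationary ergodic process the probability that $\mathcal R$ gives to the true symbol tends to zero along a subsequence. We then construct an explicit distribution on sequences of length $n$ for which the conjectured statement holds for every stationary process. Its conditional distributions are consistent without averaging, uniformly over all positions. They are also consistent, per symbol, for any number of simultaneous random replacements.**

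## I. Introduction

Resampling a single dependent time series is difficult because its joint distribution cannot be estimated from one realization. The replacement bootstrap of Sani, Lazaric and Ryabko [11] avoids this problem by editing the sample. It erases symbols at random positions and redraws them from an estimate of their distribution given the remaining symbols. The method is therefore only as reliable as this two-sided estimate.

In [11] the estimate is obtained by conditioning the universal measure $\mathcal R$ of [9]. The main theorem there concerns a symbol at a fixed distance $m$ from one end of the sample. It states that the expected Kullback–Leibler (KL) error, averaged over sample sizes, tends to zero for every stationary ergodic process. Letting $m$ grow afterwards gives convergence of the logarithmic loss to the two-sided entropy. A random position, however, is far from both ends. The authors conjecture that the two limits can be taken together and without averaging. They also ask for almost sure statements, and they leave simultaneous replacements unanalysed.

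We first show that the conjecture is false. The theorem of [11] cannot be extended to *any* sequence of distances $m_n\to\infty$, even if the averaging is kept. The reason is that $\mathcal R$ favours the Markov order that compresses best. Such a model can treat many dependent pieces of evidence about one symbol as independent. This costs little in code length but can reverse the two-sided prediction.

We then prove the conjectured statement, in a stronger form, for another distribution $\mathcal G_n$: the geometric mean of block models over all placements of the block boundaries. One joint distribution then serves for every position, every erasure pattern of bounded size, and random patterns of every size.

**Prior work.** One-sided conditional probabilities can be estimated universally without averaging [7, 5, 4], and [11] points out that Ornstein's scheme [7] can be adapted to a single two-sided prediction. The two-sided entropy is the erasure entropy of Verdú and Weissman [13]. Two-sided contexts are used for denoising in [14, 16] and for estimating the erasure entropy in [18]. Symbols erased by a fixed memoryless channel are compressed in [17], using a memory-length parameter. These schemes are built for a particular conditional task. Here all estimates are conditionals of one distribution, and the guarantees are uniform in the position and in the number of erasures. That one-sided and two-sided regularity can differ is known from the theory of Gibbs measures [12].

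Geometric averaging of distributions is the classical logarithmic opinion pool [3]. Lemma 2 adapts the recurrence and covering argument of Morvai and Weiss [4]. Lemma 3 builds on the standard leave-one-out calculation for the Laplace estimator (see, e.g., [6]). The steering word in our counterexample is a deterministic relative of B. Ryabko's two-faced processes (see [10]).

## II. Preliminaries

Let $(X_t)_{t\in\mathbb Z}$ have distribution $P$ over a finite alphabet $A$ with $|A|\ge2$.

**Assumption 1.** *The process $P$ is stationary.*

Ergodicity is assumed only where stated. Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $X_{s:t}=(X_s,\dots,X_t)$. For $S\subset[n]$, let $X_S$ be the symbols in $S$ and $X_{\setminus S}$ those in $[n]\setminus S$. The error of a positive distribution $\rho$ on $A^n$ at $S$ is

$$\delta_\rho(S)=\mathrm{KL}\big(P(X_S=\cdot\,|X_{\setminus S});\ \rho(X_S=\cdot\,|X_{\setminus S})\big).$$

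Thus

$$\mathbb E\,\delta_\rho(S)=-\mathbb E\log\rho(X_S|X_{\setminus S})-H(X_S|X_{\setminus S}),\tag{1}$$

where $H$ is the Shannon entropy. We write $t$ for $\{t\}$. The entropy rate is $h_\infty$. The entropies $h_{k,m}=H(X_0|X_{-k:-1},X_{1:m})$ decrease to $h_{\infty\times\infty}=H(X_0|X_u,u\ne0)$ as $k,m\to\infty$.

## III. The Replacement Bootstrap

Given $\rho$, the *simultaneous* bootstrap draws a uniformly random set $S_R\subset[n]$ of size $R$ and redraws $X_{S_R}$ from $\rho(\cdot|X_{\setminus S_R})$. The *sequential* bootstrap starts from $z=X_{1:n}$ and repeats the following step $R$ times: draw $t$ uniformly from $[n]$, and redraw $z_t$ from $\rho(\cdot|z_{\setminus t})$.

We need $\mathcal R$ only for the binary alphabet.

**Definition 1** ([9])**.** *Let $\nu(y)$ be the number of occurrences of the word $y$ in $x\in\{0,1\}^n$. Put*

$$\kappa(a,b)=\frac{\prod_{i=0}^{a-1}(i+\frac12)\prod_{i=0}^{b-1}(i+\frac12)}{(a+b)!},\qquad \mathcal K^j(x)=2^{-\min(j,n)}\prod_{v\in\{0,1\}^j}\kappa(\nu(v0),\nu(v1)).$$

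*Then $\mathcal R=\sum_{j\ge0}\omega_{j+1}\mathcal K^j$, where $\omega_j=1/\log_2(j+1)-1/\log_2(j+2)$.*

Equivalently, $\mathcal K^j$ predicts each symbol by the add-one-half rule applied to the earlier occurrences of its $j$-context, that is, of the $j$ preceding symbols. This is the universal measure used in the theorem and conjecture of [11]. Their implementation uses a variant with frozen counts, denoted there by $\mathcal R_{\boldsymbol X_n}$, which we do not consider.

For the new distribution, choose block lengths $L=L_n\to\infty$ such that $D:=|A|^L\le n^{1/4}$. Throughout, $n$ is large. The Laplace measure of $M$ blocks $w_1,\dots,w_M\in A^L$ is

$$\mathcal L(w_1,\dots,w_M)=\frac{(D-1)!}{(M+D-1)!}\prod_{w\in A^L}\big(\#\{i:w_i=w\}\big)!.\tag{2}$$

For each *phase* $s\in\{0,\dots,L-1\}$, cut $\mathbb Z$ into the blocks $s+iL+[L]$, $i\in\mathbb Z$. Let $V_s$ be the union of the $M=M_s$ blocks that meet $[n]$, so that $n\le ML\le n+2L$. Write $\mathcal L_s$ for the measure (2) on $A^{V_s}$ and for its marginals.

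**Definition 2.** *The pooled block distribution on $A^n$ is*

$$\mathcal G_n(x)\ \propto\ \prod_{s=0}^{L-1}\mathcal L_s(x)^{1/L}.$$

The normalizing constant cancels in conditional probabilities. One sequential step takes $O(|A|L)$ table operations on average (Appendix A).

## IV. Theoretical Guarantees

The following theorem is proved in Appendix B.

**Theorem 1.** *For every stationary $P$:*

*(i) For every fixed $d$,*
$$\lim_{n\to\infty}\ \max_{S\subset[n],\,1\le|S|\le d}\ \mathbb E\,\delta_{\mathcal G_n}(S)=0.$$

*(ii) With the two limits taken jointly,*
$$\lim_{k,m\to\infty}-\mathbb E\log\mathcal G_{k+m+1}(X_0|X_{-k:-1},X_{1:m})=h_{\infty\times\infty}.$$

*(iii) With the expectation taken also over $S_R$,*
$$\lim_{n\to\infty}\ \max_{1\le R\le n}\ \frac1R\,\mathbb E\,\delta_{\mathcal G_n}(S_R)=0.$$

*(iv) If $P$ is ergodic, then almost surely*
$$\frac1n\sum_{t=1}^n\mathrm{KL}\big(P(X_t=\cdot\,|X_u,u\in\mathbb Z\setminus\{t\});\ \mathcal G_n(X_t=\cdot\,|X_{\setminus t})\big)\to0$$
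*and*
$$-\frac1n\sum_{t=1}^n\log\mathcal G_n(X_t|X_{\setminus t})\to h_{\infty\times\infty}.$$

Taking $S=\{m\}$ or $S=\{n-m+1\}$ in (i) gives the guarantees of [11] for $\mathcal G_n$, without the averaging. Statement (ii) is the conjectured limit. Statement (iii) covers the simultaneous bootstrap, and its case $R=n$ says that $\mathcal G_n$ is also a universal code. Uniformity in the position gives a guarantee for a whole run of the sequential bootstrap.

**Corollary 1.** *Run the sequential bootstrap for $R$ steps, once with the true conditionals of $P$ and once with those of $\mathcal G_n$. The KL divergence of the law of the first run from that of the second is at most $R\varepsilon_n$, where $\varepsilon_n=\max_t\mathbb E\,\delta_{\mathcal G_n}(t)\to0$.*

*Proof.* Both runs start from $X_{1:n}$, and each step of the first preserves its law. By the chain rule, each step contributes $\frac1n\sum_t\mathbb E\,\delta_{\mathcal G_n}(t)$. □

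The next theorem, proved in Appendix C, shows that $\mathcal R$ had to be replaced. Stationary distributions carry the weak topology. A set is *residual* if it contains a dense $G_\delta$ set.

**Theorem 2.** *Let $A=\{0,1\}$, let $m_n\le n/2$ be any integers tending to infinity, and let $J_n=\{t:\sqrt n\le t\le n-m_n\}$.*

*(i) There is a residual set of stationary distributions, all ergodic, for each of which, along a subsequence of $n$,*
$$\max_{t\in J_n}\mathbb E\,\mathcal R(X_t|X_{\setminus t})\to0,\qquad\text{although}\qquad\min_{t\in J_n}\mathbb E\,P(X_t|X_{\setminus t})\to1.$$

*(ii) These distributions satisfy*
$$\limsup_{N\to\infty}\ \frac1N\sum_{N/2\le n\le N}\ \min_{t\in J_n}\mathbb E\,\delta_{\mathcal R}(t)=\infty.\tag{3}$$
*For every $\eta\in(0,1)$, (3) also holds for some $\beta$-mixing process with $h_{\infty\times\infty}\ge(1-\eta)\log2$.*

Taking $t=\lceil n/2\rceil$ shows that $-\mathbb E\log\mathcal R(X_0|X_{-k:-1},X_{1:m})$ can be unbounded as $k,m\to\infty$. This disproves the conjecture. Averaging over positions or sample sizes does not restore consistency. By (i), consistency also fails in total variation, where the error approaches its largest possible value.

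Theorem 1 gives no rate of convergence. Also, $\mathcal G_n$ depends on the sample size, and we do not claim that these distributions are the marginals of one process. The bootstrap does not need this property, since $n$ is known.

## Appendix A. Computation of the Replacement Distribution

Fix a phase. Let $\nu(w)$ count the blocks equal to $w$, excluding the first and the last. Let $U$ and $U'$ be the sets of words compatible with the observed parts of these two blocks, and put $\mu(U)=\sum_{w\in U}(\nu(w)+1)$. Summing (2) gives

$$\mathcal L_s(x)\ \propto\ \big[\mu(U)\mu(U')+\mu(U\cap U')\big]\prod_w\nu(w)!.$$

Changing a symbol in an inner block changes two counts, so the ratio of the new value to the old takes $O(1)$ table operations. An outer block is hit with probability at most $2L/n$ and takes $O(D)$ operations. This gives the cost stated in Section III.

The proofs use another form. Let $t\in S$, and call the positions in $[n]\setminus S$ *known*. Condition on the unknown symbols of all blocks other than the block of $t$. By (2), $\mathcal L_s(X_t=a|x_{\setminus S})$ is then a weighted average, over the values of those symbols, of

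$$\frac{\nu(a)+\alpha}{\sum_b\nu(b)+|A|\alpha}.\tag{4}$$

Here $\nu(a)$ counts the other blocks that agree with the block of $t$ at its known offsets and have $a$ at the offset of $t$. If the block of $t$ has $u$ unknown positions, then $\alpha=|A|^{u-1}\in[1,D/|A|]$. In particular, (4) is at least $1/(M+D)\ge1/n$.

**Lemma 1.** *For all $x$ and $S$,*
$$-\log\mathcal G_n(x_S|x_{\setminus S})\le-\frac1L\sum_s\log\mathcal L_s(x_S|x_{\setminus S}).$$

*Proof.* The conditional distribution is $\prod_s\mathcal L_s(\cdot|x_{\setminus S})^{1/L}$ divided by its sum over $A^S$. This sum is at most $1$ by the inequality of arithmetic and geometric means. □

## Appendix B. Proof of Theorem 1

### A. Fixed positions

Let $(C_i,Y_i)_{i\in\mathbb Z}$ be stationary, where $Y_i\in A$ and the pair takes at most $D$ values. Let $\mathcal F_i$ be generated by $C_i$ and all earlier pairs. For an interval $I\ni0$ of $M$ integers, put
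$$N(a)=\#\{i\in I:C_i=C_0,\ Y_i=a\},\qquad N=\sum_aN(a).$$

**Lemma 2.** *We have $\mathbb E[1/N(Y_0)]\le3\sqrt{D/M}$ and $\mathbb E\log(N/N(Y_0))\le2|A|$. For every $\epsilon>0$ there is $\gamma>0$, depending only on $\epsilon$ and $|A|$, such that $D/M\le\gamma$ and $H(Y_0|C_0)-H(Y_0|\mathcal F_0)\le\gamma$ together imply*
$$\mathbb E\log(N/N(Y_0))\le H(Y_0|C_0)+\epsilon.$$

*Proof.* We use a maximal inequality. If $(u_i,v_i)$ is stationary, bounded and nonnegative, and $\lambda>0$, then

$$\mathbb E\Big[v_0\,;\ \sum_{i\in J}u_i>\lambda\sum_{i\in J}v_i\text{ for some interval }J\ni0\Big]\le\frac{2\,\mathbb Eu_0}{\lambda}.\tag{5}$$

To see this, first allow only intervals of length at most $T$. The points of $[n]$ that lie in such intervals can be covered by a subfamily covering no integer more than twice. The sum of $v_i$ over these points is therefore at most $\frac2\lambda\sum_{i=1-T}^{n+T}u_i$. Take expectations, divide by $n$, and let $n$ and then $T$ tend to infinity.

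Put $f(a)=N(a)/N$ and $q(a)=P(Y_0=a|C_0)$. Apply (5) with $v_i=\mathbf 1\{C_i=c,Y_i=a\}$, first with $u_i=\mathbf 1\{C_i=c\}$ and then with $u_i=1$. Summing over $(c,a)$ gives

$$P(f(Y_0)<\lambda)\le2|A|\lambda,\qquad P(N(Y_0)<K)\le2KD/M.\tag{6}$$

The first two claims follow by taking $K=\sqrt{M/D}$ and by integrating the first bound.

For the last claim, fix $a$ and put
$$\xi_i=\mathbf 1\{Y_i=a\}-P(Y_i=a|\mathcal F_i),\qquad\zeta_i=P(Y_i=a|\mathcal F_i)-P(Y_i=a|C_i).$$
Then $f(a)-q(a)$ is the average of $\xi_i+\zeta_i$ over $\{i\in I:C_i=C_0\}$.

Pinsker's inequality gives $\mathbb E|\zeta_0|\le\sqrt\gamma$. Apply (5) with $v_i=\mathbf 1\{C_i=c\}$ and $u_i=|\zeta_i|v_i$, and sum over $c$. It follows that the average of $|\zeta_i|$ exceeds $\beta$ with probability at most $2\sqrt\gamma/\beta$.

Let $(\tau_j)_{j\in\mathbb Z}$, with $\tau_0=0$, be the successive times at which $C_i=C_0$. The sequence $(\xi_{\tau_j})$ is stationary, because first-return maps preserve measure. For $j\ge0$ the $\tau_j$ are stopping times, so the $\xi_{\tau_j}$ are martingale differences bounded by $1$. Azuma's inequality therefore applies to any fixed stretch of $l$ consecutive indices $j$. Exactly $l$ such stretches contain $0$. Together with (6), this yields

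$$P(|f(a)-q(a)|>2\beta)\le2K\gamma+\frac{2\sqrt\gamma}\beta+\sum_{l\ge K}2l\,e^{-\beta^2l/2}.$$

Choosing $\beta$, then $K$, then $\gamma$ makes $\mathbb E|f(Y_0)-q(Y_0)|$ as small as we wish. The function $\min(\log(1/x),T)$ is $e^T$-Lipschitz, so by (6),

$$\mathbb E\log\frac1{f(Y_0)}\le H(Y_0|C_0)+e^T\,\mathbb E|f(Y_0)-q(Y_0)|+2|A|e^{-T}.$$

Fixing $T$ large before the other constants proves the claim. □

*Proof of (i) and (ii).* For $S=\{t_1,\dots,t_R\}$, both $\rho=P$ and $\rho=\mathcal L_s$ satisfy

$$\rho(x_S|x_{\setminus S})=\prod_{r=1}^R\rho(x_{t_r}|x_{\setminus\{t_1,\dots,t_r\}}).\tag{7}$$

By (1) and Lemma 1, it is enough to show that

$$\limsup_n\ \max_{t\in S,\,|S|\le d}\Big\{-\frac1L\sum_s\mathbb E\log\mathcal L_s(X_t|X_{\setminus S})-H(X_t|X_{\setminus S})\Big\}\le0.\tag{8}$$

Take a sequence of triples $(n,S,t)$ attaining the upper limit. Reversing time only permutes the phases, so after passing to a subsequence we may assume $t\ge n/2$. Pass to a further subsequence along which $|S|$ is constant, and along which $n-t$ and each of the ordered differences $t'-t$, $t'\in S$, is either constant or tends to $\pm\infty$. The sets $U_n=([n]\setminus S)-t$ then converge pointwise to a set $U$. This set contains every $U_n$ and all but finitely many negative integers. In particular, $H(X_0|X_U)\le H(X_t|X_{\setminus S})$.

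Fix $\epsilon>0$ and take $\gamma\le\epsilon$ from Lemma 2. Choose $k$ so that $U$ contains all integers below $-k$ and
$$H(X_0|X_{U\cap[-k,k]})\le H(X_0|X_U)+\gamma.$$
For large $n$, the sets $U_n$ and $U$ agree on $[-k,k]$.

Fix a phase. Let $Y_0=X_t$, and let $C_0$ consist of the known symbols in the block of $t$. Let $(C_i,Y_i)$ be the symbols of the two-sided process at the same positions shifted by $iL$, and let $I$ index the blocks that meet $[n]$. At most $d+1$ other blocks have unknown symbols. For $a=X_t$, the ratio (4) is therefore at least $\max\{1,N(Y_0)-d-1\}/(N+d+D)$. Hence

$$-\log\mathcal L_s(X_t|X_{\setminus S})\le\log\frac N{N(Y_0)}+\frac{d+D+(d+1)(d+2)}{N(Y_0)}.$$

By Lemma 2, the last term has expectation $O(\sqrt{D^3L/n})=o(1)$.

For all but $2k$ phases, the block of $t$ contains $[t-k,t+k]$. Then $C_0$ includes the positions $t+(U\cap[-k,k])$, while $\mathcal F_0$ involves only positions in $t+U$. Thus
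$$H(X_0|X_U)\le H(Y_0|\mathcal F_0)\le H(Y_0|C_0)\le H(X_0|X_U)+\gamma.$$
For these phases, Lemma 2 bounds the expected loss by $H(X_t|X_{\setminus S})+2\epsilon+o(1)$. The other phases contribute $O(k/L)$ to the average. This proves (8), and hence (i). Statement (ii) follows from (i) with $d=1$, from (1), and from stationarity. □

### B. Random positions

**Lemma 3.** *Fix $k$ and a conditional distribution $q$ of a symbol given its $k$ neighbours on each side. Put $q_t=q(x_t|x_{t-k:t-1},x_{t+1:t+k})$. There is $c=c(k,|A|)$ such that for every phase $s$, every $x\in A^n$ and every $S\subset[n]$,*

$$-\frac1n\sum_{t\in[n]\setminus S}\log\mathcal L_s(x_t|x_{\setminus(S\cup\{t\})})\le-\frac1n\sum_{t=k+1}^{n-k}\log q_t+c\sqrt{\frac{|S|}n+\frac1L}.$$

*Proof.* First take a complete word $y\in A^{V_s}$ and fix an offset. Let $N(v,a)$ count the blocks that have $a$ at this offset and the word $v$ elsewhere, and put $N(v)=\sum_aN(v,a)$. At the corresponding position of such a block,
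$$\mathcal L_s(y_t|y_{V_s\setminus t})=\frac{N(v,a)}{N(v)+|A|-1}.$$
If the $k$-neighbourhood of the offset lies inside the block, then $q(a|v)$ is defined. Summing over the positions with this offset gives

$$\sum_t\frac{q_t(y)}{\mathcal L_s(y_t|y_{V_s\setminus t})}\le\sum_v(N(v)+|A|-1)\sum_aq(a|v)\le M+D.\tag{9}$$

Write $\lambda_t=\mathcal L_s(x_t|x_{\setminus(S\cup\{t\})})$. Summing over the completions $y\in A^{V_s}$ of $x_{\setminus S}$, we have the identity

$$\frac1{\lambda_t}=\sum_y\frac{\mathcal L_s(y)}{\mathcal L_s(x_{\setminus S})}\cdot\frac1{\mathcal L_s(y_t|y_{V_s\setminus t})}.$$

The weights sum to $1$ and do not depend on $t$, so (9) can be averaged over $y$.

Let $G$ be the set of $t$ for which $[t-k,t+k]$ is known and lies in one block. Let $B$ be the set of the other known positions, and put $n'=L(M+D)$. Summing (9) over offsets gives $\sum_{t\in G}q_t/\lambda_t\le n'$. The same argument with $k=0$ and uniform $q$ gives $\sum_{t\in B}1/\lambda_t\le|A|n'$. Use $\log u\le u-1$ on $G$, and $\log u\le\sqrt u$ with the Cauchy–Schwarz inequality on $B$:

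$$-\sum_{t\in G\cup B}\log\lambda_t\le-\sum_{t\in G}\log q_t+(n'-|G|)+\sqrt{|A|\,n'\,|B|}.$$

Finally, $n'-n=O(n/L)$ and $|B|\le n-|G|\le(2k+1)|S|+2k(M+1)$. □

*Proof of (iii).* Fix $k$ and $\epsilon\in(0,1)$. First let $R\le\epsilon n$. Draw $t_1,\dots,t_R$ without replacement. Given its predecessors, $t_r$ is uniform on at least $(1-\epsilon)n$ positions. Apply Lemma 1, then (7), then Lemma 3 with the true conditional distribution as $q$. Since $H(X_S|X_{\setminus S})\ge|S|h_{\infty\times\infty}$, we obtain

$$\frac1R\,\mathbb E\,\delta_{\mathcal G_n}(S_R)\le\frac{h_{k,k}+c\sqrt{\epsilon+1/L}}{1-\epsilon}-h_{\infty\times\infty}.\tag{10}$$

Now let $R>\epsilon n$. The measure (2) is uniform over at most $(M+1)^D$ vectors of block counts, and uniform given the counts. It therefore dominates $(M+1)^{-D}$ times any i.i.d. law on blocks. Take the law of $X_{1:L}$ for each block. The chain rule and Lemma 1 give, for every $S$,

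$$\mathbb E\,\delta_{\mathcal G_n}(S)\le\mathbb E\,\delta_{\mathcal G_n}([n])\le\Big(\frac nL+2\Big)H(X_{1:L})+D\log(n+1)-nh_\infty=o(n).$$

So the maximum over $R>\epsilon n$ tends to zero. In (10), let $n\to\infty$, then $\epsilon\to0$, then $k\to\infty$. □

### C. Almost sure convergence

*Proof of (iv).* Fix $a\in A$ and put
$$p_t=P(X_t=a|X_u,u\ne t),\qquad p_t^m=P(X_t=a|X_u,\ u\le t+m,\ u\ne t),\qquad\underline p_t=\inf_{m\ge0}p^m_t.$$
The martingale $(p_t^m)_m$ converges to $p_t$. As in [2], stopping it when it first falls below $\lambda$ gives $\mathbb E[p_t;\underline p_t<\lambda]\le\lambda$. Hence the stationary sequence $F_t=p_t\log(1/\underline p_t)$ is integrable.

Put $\ell_{s,t}=\mathcal L_s(X_t=a|X_{\setminus t})$. Put $p_{s,t}=p_t^m$, where $t+m$ is the end of the block of $t$. For each phase, discard the at most $2L$ positions in incomplete blocks. Divide the other positions into at most $LD$ classes according to their offset and the other symbols of their block.

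For a class $\Gamma$, let $N_\Gamma=\#\{t\in\Gamma:X_t=a\}$ and $\Sigma_\Gamma=\sum_{t\in\Gamma}p_{s,t}$. Their difference is a sum of at most $n$ martingale differences bounded by $1$, one for each block. By Azuma's inequality and the Borel–Cantelli lemma, almost surely, for all large $n$ and all phases and classes,

$$|N_\Gamma-\Sigma_\Gamma|\le n^{2/3}.\tag{11}$$

By (4), there is $c'=c'(|A|)$ such that for $t\in\Gamma$,

$$\Big|\ell_{s,t}-\frac{N_\Gamma}{|\Gamma|}\Big|\le\frac{c'}{|\Gamma|},\qquad\ell_{s,t}\ge\frac{N_\Gamma}{c'|\Gamma|}.\tag{12}$$

Fix a path on which (11) and the countably many uses of the ergodic theorem below are valid. Regard $(s,t)$ as uniformly random. We show that $p_t\log(p_t/\ell_{s,t})$ tends to zero in mean.

*Convergence in probability.* Let $q_t=P(X_t=a|X_{t-k:t-1},X_{t+1:t+k})$ and $\zeta_t=\sup_{m\ge k}|p_t^m-q_t|$. If the $k$-neighbourhood of the offset of $\Gamma$ lies inside the block, then $q_t$ is constant on $\Gamma$. By (11) and (12),
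$$\sum_{t\in\Gamma}|\ell_{s,t}-p_t|\le c'+n^{2/3}+2\sum_{t\in\Gamma}\zeta_t.$$
The other positions form a vanishing fraction, and $LDn^{2/3}=o(n)$. So the mean of $|\ell_{s,t}-p_t|$ has upper limit at most $2\mathbb E\zeta_0$. This tends to zero as $k\to\infty$ by martingale convergence. The limiting frequency of $\{0<p_t<\beta\}$ tends to zero with $\beta$. Therefore $p_t\log(p_t/\ell_{s,t})\to0$ in probability.

*Uniform integrability.* It suffices to treat $W=p_t\log(1/\ell_{s,t})$, which is at most $p_t\log n$. The variables $F_t$ are uniformly integrable by the ergodic theorem. There are three cases.

- If $p_{s,t}\le n^{-1/20}$, then $W\le20F_t$.
- If $t\in\Gamma$ with $\Sigma_\Gamma\ge2n^{2/3}$, use $W\le F_t+\log^+(p_{s,t}/\ell_{s,t})$. By (11) and (12), $\sum_{t\in\Gamma}p_{s,t}/\ell_{s,t}\le2c'|\Gamma|$, so the logarithmic term is uniformly integrable.
- Each class has at most $2n^{2/3+1/20}$ remaining positions. Together with the discarded ones, they contribute $O(Ln^{-1/30}\log n)=o(1)$ to the mean.

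Thus the mean tends to zero. Summing over $a$ and applying Lemma 1 proves the first limit in (iv).

For the second limit, Lemma 1, Lemma 3 with $S=\emptyset$, and the ergodic theorem bound the upper limit by $h_{k,k}$ for every $k$. For the lower limit, use $-\log g\ge-\log(g+\beta)$, whose right side is Lipschitz in $g$. The first limit, Pinsker's inequality and the ergodic theorem bound the lower limit from below by $-\mathbb E\log(P(X_0|X_u,u\ne0)+\beta)$. Let $k\to\infty$ and $\beta\to0$. □

## Appendix C. Proof of Theorem 2

Auxiliary notation in this appendix is independent of Appendix B.

**Proposition 1.** *Let $w$ be a periodic binary sequence and let $0<\epsilon\le1/100$. There is an integer $p$ such that, for arbitrarily large $N$, some stationary process $Q$ has the following properties.*

*(a) It can be coupled with a uniform shift of $w$ so that the two differ at each position with probability at most $3\epsilon$.*

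*(b) For $N/2\le n\le N$ and $\sqrt n\le t\le n-p$,*
$$Q\big(\mathcal R(X_t|X_{\setminus t})\le\epsilon\big)\ge n/N-6\epsilon.$$

The construction has two parts. A background process misleads the Markov models of orders $k,\dots,k+7$. A steering word, which occupies a small part of the sample, forces $\mathcal R$ to use those orders.

### A. The background process

Let $\xi=(\xi_1,\dots,\xi_r)$ be the zero vector with probability $\epsilon$. Otherwise let its entries be i.i.d. Bernoulli$((1+\epsilon)/2)$. Each entry equals $1$ with probability $\theta=(1-\epsilon^2)/2<1/2$, yet usually most entries equal $1$. Put $\Delta=\sum_i(2\xi_i-1)$. By the law of large numbers, we can fix $r$ so that

$$\Pr\Big(\epsilon\Big(\frac{1-\theta}\theta\Big)^{\Delta}\ge\frac4\epsilon\Big)\ge1-2\epsilon.\tag{13}$$

Divide $\mathbb Z$ into *frames* of length $p$, and each frame into cells of length $l=\lceil2/\epsilon\rceil$.

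- The first cell is $1^l$.
- Each of the last $r$ cells has the form $(0,\text{key},\text{check},0,\dots,0)$.
- Every other cell is a $0$ followed by $l-1$ *data* positions.

Take $p$ to be a multiple of $l$ and of the period of $w$. Take it so large that data fill a fraction at least $1-\epsilon$ of a frame, and that $\sigma:=2r/p\le\epsilon/36$.

Let $k\equiv1\pmod p$ tend to infinity. All asymptotic notation below refers to this limit, with $w,\epsilon,r,p$ fixed. If $u$ is a check position, then $u-k$ is a key position.

Define a process $Y$ as follows. A data symbol equals $w_u$, flipped with probability $\epsilon$. A key is a fair bit. Each frame has its own copy of $\xi$. All these choices are independent. The $i$th check of a frame, at position $u$, is

$$Y_u=Y_{u-k}\oplus(\text{parity of the data of this frame})\oplus\xi_i.\tag{14}$$

Call a word *legal* if it agrees with the fixed symbols of this layout in some alignment. The word $1^l$ can occur only as a first cell, so a legal word of length at least $2p$ determines its alignment.

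Let $y$ be legal, with length between $k$ and $k+8$, and let $\pi(y)$ be its probability in its alignment. Such a window contains at most one check together with its key. If it contains one, it also contains the data of that check's frame. Every other check in the window is an independent fair bit, since its key lies outside. Hence $\pi(y)$ is a product of the following factors:

- $1$ for each fixed symbol, and $\epsilon$ or $1-\epsilon$ for each data symbol;
- $1/2$ for each key, and for each check whose key lies outside;
- $\theta$ or $1-\theta$ for a check whose key lies inside, according as (14) gives $\xi_i=1$ or $0$.

Consequently, for legal $va$ with $k\le|v|\le k+7$, the ratio

$$q(a|v):=\pi(va)/\pi(v)\tag{15}$$

is the factor of the last symbol. It depends on $v$ only through its last $k$ symbols. Set $q(a|v)=0$ if $v$ is legal and $va$ is not, and $q(a|v)=1/2$ if $v$ is not legal.

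Call $y$ *typical* if its data differ from $w$ in at most $2\epsilon k$ places. Then, for large $k$,
$$\pi(y)\ge\epsilon^{2\epsilon k}(1-\epsilon)^{k+8}4^{-\sigma k-O(1)}\ge2^{-k/4}.$$
There are therefore $O(2^{k/4})$ typical words. By Chernoff's bound, with probability $1-2^{-\Omega(k)}$ a given window of $Y$ is typical and remains so after any one data symbol is flipped.

### B. The steering word

Let $\phi$ be the linear feedback function of a primitive polynomial of degree $k$ over $\mathbb F_2$. Consider the recurrence
$$z_u=\phi(z_{u-k:u-1})\oplus\mathbf 1\{8\mid u\}.$$
It permutes the $8\cdot2^k$ states $(z_{u-k:u-1},\,u\bmod8)$. On the states with a given second coordinate, eight steps act as an affine map. Its linear part is multiplication by a primitive element of $\mathbb F_{2^k}$, because $8$ is coprime to $2^k-1$. This map has one fixed point and one other orbit, so the permutation has exactly two cycles.

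Write out each cycle once, preceded by the $k$ symbols of its first state, and concatenate the two words. The result $z$ has length $T=8\cdot2^k+2k$. Call the $8\cdot2^k$ positions produced by the recurrence *regular*. They have three properties.

- **(S1)** Each $k$-context precedes eight regular positions. It is followed seven times by one symbol and once by the other.
- **(S2)** Each word of length $k$ ends at eight regular positions. So for $j<k$, each $j$-context is followed equally often by $0$ and by $1$ at regular positions.
- **(S3)** Apart from the first eight in each cycle, regular positions have distinct $(k+8)$-contexts. Indeed, such a context reveals eight consecutive forcing terms, and hence the state.

### C. Proof of Proposition 1

Put $N=\lceil T/\epsilon\rceil$, so that $N\le9\cdot2^k/\epsilon$ for large $k$. Shift $Y$ uniformly modulo $p$. Then overwrite it with a copy of $z$ once every $N$ positions, starting at an independent uniform offset. The resulting process $X$ is stationary. Its law $Q$ satisfies (a), since a difference from $w$ requires a non-data position, a flip, or overwriting.

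Fix $n$ and $t$ as in (b). With probability at least $n/N-3\epsilon-o(1)$, the two shifts are such that $[n]$ contains a whole copy of $z$, the interval $[t-2k,t+2k]$ meets no copy, and $t$ is a data position. Since $n\le N$, the sample then meets only one copy. Condition on such shifts. The estimates below are uniform in the shifts, in $n$ and in $t$. Note that $n=\Theta(2^k)$.

Write $X$ for $X_{1:n}$, and $X'$ for $X$ with the symbol at $t$ flipped. Let $I$ be the set of $u$ for which $[u-k-7,u]$ lies in $[n]$ and misses $z$. Then $|I|\ge N/4$, and all but $O(k)$ positions are regular or in $I$. Let $I_0$ be the set of data positions in $I$, and put
$$b=-\sum_{u\in I_0}\log_2q(X_u|X_{u-k:u-1}).$$
Call a $k$-context *busy* if it precedes a position that is not regular. Let $\mathcal K_I$ be the add-one-half predictor of order $k$ that predicts and counts only positions in $I$.

The following statements hold with probability $1-o(1)$.

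**(F1)** *There are at most $n/k^2$ busy contexts.* Their expected number is at most $O(2^{k/4})+n2^{-\Omega(k)}+O(k)$, so Markov's inequality applies.

**(F2)** *Every typical word $y$ occurs $(1+O(k^{-2}))\,\pi(y)|I|/p$ times in $X$.* By (S2), only $O(k)$ occurrences end outside $I$. The number ending in $I$ has mean $\mu=\pi(y)(|I|/p+O(1))=\Omega(2^{3k/4})$. Its variance is $O(k\mu)$, because parts of $Y$ more than $k+p$ apart are independent. By Chebyshev's inequality, a deviation of $\mu/k^2$ has probability $O(k^52^{-3k/4})$. Now sum over the $O(2^{k/4})$ typical words.

**(F3)** *All subwords of $X$ and $X'$ with lengths $k,\dots,k+8$ inside $[t-2k,t+2k]$ are typical.* This is a union bound over $O(k)$ windows.

**(F4)** *Both $\sum_j\omega_{j+1}\prod_{u\in I_0}\mathcal K^j(X_u|X_{1:u-1})$ and $\prod_{u\in I_0}\mathcal K_I(X_u|X_{1:u-1})$ are at most $n2^{-b}$.* A data symbol is independent of all earlier symbols. Each of the two quantities, multiplied by $2^b$, therefore has expectation $1$. Apply Markov's inequality.

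Assume (F1)–(F4). We use the standard bounds (see [15]), valid for $i+j\ge1$:

$$\frac1{2\sqrt{i+j}}\max_\vartheta\vartheta^i(1-\vartheta)^j\le\kappa(i,j)\le\max_\vartheta\vartheta^i(1-\vartheta)^j.\tag{16}$$

*Order $k$.* By (S1), a context that is not busy contributes $\kappa(7,1)=429/32768>2^{-7}$ to $\mathcal K^k(X)$. For busy contexts, apply the lower bound in (16) with the transition probabilities $(1-1/n)q+1/(2n)$.

Keys and checks cost at most two bits each, so the positions in $I$ cost at most $b+2\sigma n+O(1)$ bits. There are at most $8n/k^2+O(k)$ other positions with a busy context, and each costs $O(k)$ bits. The prefactors in (16) cost $O(n/k)$ bits in total. Since $2\sigma n\le2^k/2$ and $\log(1/\omega_{k+1})=O(\log k)$,

$$\omega_{k+1}\mathcal K^k(X)\ge2^{-7.5\cdot2^k-b-o(2^k)}.\tag{17}$$

*Orders $j\ge k+8$.* Consider a regular position whose $k$-context is not busy and does not precede any of the sixteen exceptional positions in (S3). Its $(k+8)$-context precedes no other position, so $\mathcal K^j$ gives its symbol probability $1/2$. There are $8\cdot2^k-o(2^k)$ such positions. Keep their factors and those in $I_0$, and bound all other factors by $1$. By (F4),

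$$\sum_{j\ge k+8}\omega_{j+1}\mathcal K^j(X)\le2^{-8\cdot2^k-b+o(2^k)}.\tag{18}$$

*Orders $j<k$.* By (16), $\mathcal K^j(X)$ is at most the maximal order-$j$ likelihood of the regular positions times that of the positions in $I$. The first factor is $2^{-8\cdot2^k}$ by (S2). The second is at most the maximal order-$k$ likelihood on $I$. By (16), (F1) and (F4), this is at most $(2\sqrt n)^{n/k^2}\,n2^{-b}$. So the bound (18) also holds for the sum over $j<k$.

Comparing these bounds with (17), we obtain for large $k$

$$\mathcal R(X)\le2\sum_{j=k}^{k+7}\omega_{j+1}\mathcal K^j(X).\tag{19}$$

*The effect of the flip.* Let $k\le j\le k+7$. The flip changes at most $j+1$ transitions of order $j$. Since $\mathcal K^j$ depends only on transition counts, we may count these transitions last, in both $X$ and $X'$. All other factors then cancel in $\mathcal K^j(X')/\mathcal K^j(X)$. Each remaining factor has the form
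$$\frac{\nu(va)+O(k)}{\nu(v)+O(k)}=(1+O(k^{-2}))\,q(a|v),$$
where $\nu$ counts occurrences in $X$. The equality follows from (F2), (F3) and (15).

There are $O(k)$ such factors. Their $q$-values differ between $X$ and $X'$ only at $t$ and at the $r$ checks of its frame. These checks lie in $[n]$, because $t\le n-p$. At $t$ the ratio is at least $\epsilon$. At the checks, the flip changes the parity in (14), so it replaces each $\xi_i$ by $1-\xi_i$. Hence

$$\frac{\mathcal K^j(X')}{\mathcal K^j(X)}\ge(1-o(1))\,\epsilon\Big(\frac{1-\theta}\theta\Big)^\Delta.$$

On the event in (13), this is at least $2/\epsilon$ for all eight orders. Then (19) gives $\mathcal R(X')\ge\mathcal R(X)/\epsilon$, and so
$$\mathcal R(X_t|X_{\setminus t})=\frac{\mathcal R(X)}{\mathcal R(X)+\mathcal R(X')}\le\epsilon.$$
All the events used hold together with probability at least $n/N-5\epsilon-o(1)$. This proves (b). □

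### D. Generic and mixing processes

*Proof of Theorem 2.* Stationary distributions form a compact metrizable space. Uniform shifts of periodic sequences are dense in it, and the ergodic distributions form a dense $G_\delta$ set [8]. The entropy rate is an infimum of continuous functions and vanishes on periodic processes. So $\{h_\infty=0\}$ is also a dense $G_\delta$ set.

Let $O_i$ be the set of $P$ for which there is $N\ge i$ such that
$$P\big(\mathcal R(X_t|X_{\setminus t})\le1/i\big)>n/N-1/i\quad\text{for all }N/2\le n\le N\text{ and }t\in J_n.$$
For each $N$ these are finitely many strict inequalities on cylinder probabilities, so $O_i$ is open. It is dense by Proposition 1: given $w$, take $\epsilon$ small, and then $N$ so large that $m_n\ge p$ for all $n\ge N/2$. By Baire's theorem, the ergodic distributions with $h_\infty=0$ that lie in every $O_i$ form a residual set.

Take such a $P$, and let $N_i$ witness $P\in O_i$. For $n=N_i$ and $t\in J_n$, we have $\mathbb E\,\mathcal R(X_t|X_{\setminus t})\le2/i$. On the other hand, Jensen's inequality gives
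$$\mathbb E\,P(X_t|X_{\setminus t})\ge e^{-H(X_t|X_{1:t-1})},$$
which tends to $1$ uniformly in $t\ge\sqrt n$. This proves (i). For all $N_i/2\le n\le N_i$ and $t\in J_n$, (1) gives
$$\mathbb E\,\delta_{\mathcal R}(t)\ge(1/2-1/i)\log i-\log2,$$
which proves (3).

For the mixing example, take $Q_i$ and $N_i$ from Proposition 1 with $\epsilon=e^{-5^i}$, for each $i\ge1$. Choose $N_i\to\infty$ so large that (b) covers $J_n$ for all $N_i/2\le n\le N_i$.

Concatenate i.i.d. segments of the following types. A segment of type $0$ is one fair bit. A segment of type $i\ge1$ is a sample of length $2N_i$ from $Q_i$. Put $a_0=1-\eta$ and $a_i=\eta2^{-i}$, and choose type $i$ with probability proportional to $a_i$ divided by its length. The mean length is finite. Let $P$ be the stationary version, in which type $i$ occupies a fraction $a_i$ of the time.

The current segment, its type and the position within it form a stationary, irreducible, aperiodic Markov chain with countably many states. Every such chain is $\beta$-mixing [1], and so is its function $X$. Conditioning on the types and boundaries of all segments gives $h_{\infty\times\infty}\ge(1-\eta)\log2$.

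Finally, let $N_i/2\le n\le N_i$. With probability at least $a_i/2$, the interval $[n]$ lies inside a segment of type $i$, and then $X_{1:n}$ has law $Q_i$. The logarithmic loss is nonnegative, so (b) and (1) give, for all $t\in J_n$,
$$\mathbb E\,\delta_{\mathcal R}(t)\ge\frac{\eta2^{-i}}2\cdot\frac14\cdot5^i-\log2.$$
The right side tends to infinity, which proves (3) for this process. □
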